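# A Conditionally Tight Parallel Time Bound for Entropic Linear Programming and Matrix Games

Claude

*Autonomous unpublished manuscript*

*Abstract:* Fang showed that a linear program in Karmarkar's form can be solved to tolerance ε by minimizing a log-sum-exp function. We ask how many sequential steps this task needs when polynomial work is allowed. Consider programs whose data are bounded by one and whose dual has an optimal solution of ℓ₁-norm at most one. For these programs, and for matrix games with payoffs in [−1,1], $O(\varepsilon^{-2/3}\log(mn))$ rounds of Newton-type steps give the optimal value within ε. Our main result is a converse. For each fixed η > 0, a computation of $T$ steps on $\lambda\le T$ bits of memory reduces, in polylogarithmic depth and polynomial work, to such a program with $1/\varepsilon=O(\lambda^{32}T^{3/2+\eta})$. Hence no algorithm with polynomial work and subpolynomial dependence of its depth on the input length improves the exponent 2/3, unless every computation with small memory has a polynomial parallel speed-up.

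## 1 Introduction

Fang [7] perturbed a linear program by entropy and obtained an unconstrained convex dual. He proposed examining the methods of unconstrained minimization on this dual, and he expected an advantage from Newton's method. In this paper we determine, under a complexity hypothesis, how far any method can reduce the number of sequential steps as a function of the tolerance.

Entropic first-order methods take $\tilde O(1/\varepsilon)$ steps [16, 17]. For data of bounded Euclidean norm, Carmon et al. [4] minimize a log-sum-exp function with $\tilde O(\varepsilon^{-2/3})$ linear system solves. Karmarkar, O'Carroll and Sidford [11] solve matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. The corresponding lower bounds [4, 12] restrict access to the data, so they do not apply to an algorithm that reads the whole matrix.

For explicit data, linear programming is P-complete [6]. Approximate versions are hard as well, by refereed games [8] and no-signaling proofs [10]. These reductions do not identify the exponent of $1/\varepsilon$.

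We give a reduction of polynomial size that attains the exponent 2/3. A binary search through a computation, and the comparison of encoded states at random points, are ideas from Feige and Kilian [8]. The new step is to use one random seed for an entire search and to analyze it against one independent copy. This keeps both the squared norm of the solution and the error amplification nearly linear in the length of the computation.

Section 2 fixes the problem and the hypothesis, and Section 3 gives the upper bound. Sections 4–6 construct and analyze a linear relaxation of a computation. Section 7 derives the lower bound, Section 8 gives an example, and Section 9 concludes.

## 2 Normalized Programs and Parallel Time

Let $A$ be an $m\times n$ rational matrix with columns $a_j$. Karmarkar's form, its linear dual and Fang's unconstrained dual are

$$(P)\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=0,\ \ e^Tx=1,\ \ x\ge0,$$

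$$(D)\qquad \max_z\ \min_j\,(c_j-a_j^Tz),$$

$$(D_\mu)\qquad \min_z\ \mu\log\sum_j\exp[(a_j^Tz-c_j)/\mu].$$

If $(P)$ has optimal value $v^*$, then so does $(D)$, and the value of $(D_\mu)$ lies in $[-v^*,\,-v^*+\mu\log n]$. The *interior-point assumption* of [7] requires a feasible $x>0$.

A tolerance is meaningful only after a scale is fixed. We call $(P)$ *normalized* if $|a_{ij}|\le1$, $|c_j|\le1$, and $(D)$ has an optimal solution with $\|z\|_1\le1$.

A normalized program is a matrix game. Give the minimizer the rows $j$, give the maximizer the columns $(i,\pm)$, and set

$$G_{j,(i,\pm)}=(c_j\mp a_{ij})/2\in[-1,1].\tag{1}$$

A mixed strategy $y$ corresponds to $z=y^+-y^-$, so the value of the game is $v^*/2$.

Parallel time and work mean the depth and size of Boolean circuits. We allow nonuniform circuits, so the lower bound covers randomized algorithms. We use the standard facts that rational linear algebra [3], and the evaluation of exp and log to polynomially many bits on arguments of polynomial magnitude, take polylogarithmic depth and polynomial work.

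A *register program* has λ one-bit registers, initially zero, and a list of $T\ge\lambda$ instructions. Each instruction overwrites one register with the NAND of two registers. The output $b\in\{0,1\}$ is the final content of the first register.

**Hypothesis (S).** There is no δ > 0 for which circuits of polynomial size and depth $O(T^{1-\delta})$ evaluate all register programs with $T$ instructions and at most $T^\delta$ registers.

Assumptions of this type underlie strict P-completeness [5] and time-lock puzzles [2]. If (S) fails, the repeated squaring puzzle of [20] has a polynomial parallel speed-up (Section 8). Some hypothesis is needed, since P = NC would give polylogarithmic depth for all our problems.

## 3 ε-Optimal Solutions in Few Rounds

The method of this section combines the large-step condition of Monteiro and Svaiter [14] with the local stability of entropic proximal steps used in [11]. We include it because a count of matrix-vector products does not by itself bound the depth.

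Let $G\in[-1,1]^{m\times n}$, $0<\varepsilon<1$ and $L=\log(mn)$. Let $Z$ be the product of the two probability simplices. For $p=(x,y)$ put $Jp=(Gy,-G^Tx)$. The map $J$ is skew, $\|Jh\|_\infty\le\|h\|_1$ for all $h$, and $\|Jp\|_\infty\le1$ on $Z$.

For a positive $p\in Z$, let $p\circ g$ be the point of $Z$ proportional to $p_i\exp(-g_i)$ in each block. Differentiation gives $\|p\circ g-p\circ g'\|_1\le2\|g-g'\|_\infty$.

Set $\bar\alpha=\lceil(L+1)/\varepsilon\rceil$ and start from the uniform $p$. A *round* finds $\alpha\in(0,\bar\alpha]$ and $w\in Z$ such that $p^+=p\circ(\alpha Jw)$ satisfies

$$\alpha\|w-p^+\|_1\le\frac1{128\bar\alpha+1},\qquad\text{and either}\quad\alpha=\bar\alpha\quad\text{or}\quad\alpha\|p^+-p\|_1\ge\frac1{32}.\tag{2}$$

It then replaces $p$ by $p^+$. We stop when the sum of the α's reaches $\bar\alpha$.

*The number of rounds.* Every round has $\alpha\ge1/128$, so the terms $\alpha\|w-p^+\|_1$ total at most one. For $u\in Z$, the three-point identity for relative entropy gives

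$$\alpha\langle Jw,w-u\rangle\le \mathrm{KL}(u\|p)-\mathrm{KL}(u\|p^+)-\mathrm{KL}(p^+\|p)+\alpha\|w-p^+\|_1.\tag{3}$$

Summing (3) shows that the α-weighted average of the $w$'s has duality gap at most $(L+1)/\bar\alpha\le\varepsilon$.

When $u$ is an equilibrium, the left side of (3) is nonnegative. Thus $\sum\mathrm{KL}(p^+\|p)\le L+1$. Pinsker's inequality gives $\mathrm{KL}(p^+\|p)\ge\|p^+-p\|_1^2/4$. If there are $k$ rounds before the last, Hölder's inequality over these rounds gives

$$k\le\Big(\sum\alpha\Big)^{2/3}\Big(\sum\alpha^{-2}\Big)^{1/3}\le16\,\bar\alpha^{2/3}(L+1)^{1/3}.$$

*One round.* By Brouwer's theorem, the equation $w=p\circ(\alpha Jw)$ has a solution $p(\alpha)$. Solutions $w,w'$ for $\alpha,\alpha'$ satisfy

$$\tfrac12\|w-w'\|_1^2\le\langle\log w-\log w',w-w'\rangle\le|\alpha-\alpha'|\,\|w-w'\|_1.$$

So $p(\alpha)$ is unique, and $\psi(\alpha)=\alpha\|p(\alpha)-p\|_1$ is $(4+2\bar\alpha)$-Lipschitz on $[0,\bar\alpha]$. On the grid of spacing $1/(64+32\bar\alpha)$, take the first α with $\psi(\alpha)\ge1/16$, or $\bar\alpha$ if there is none. Then $\psi(\alpha)\le1/8$. With $\hat p=p\circ(\alpha Jp)$, all ratios $p(\alpha)_i/\hat p_i$ therefore lie between $\exp(-1/4)$ and $\exp(1/4)$.

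Let ℓ equal the logarithm on that interval, and continue it by tangent lines. Then $|\ell'-1|\le1/2$. Put $D=\mathrm{diag}(1/\hat p_i)$. Starting from $w^0=\hat p$, solve

$$Dw^{k+1}+\alpha J(w^{k+1}-p)=Dw^k-\ell(Dw^k)+(\text{a constant in each block})\tag{4}$$

for $w^{k+1}$ in the affine hull of $Z$. This linear system is nonsingular, and $p(\alpha)$ is a fixed point of the iteration.

Subtract two instances of (4) and take the inner product with the difference of their solutions. The skew term and the constants vanish, so the iteration contracts by 1/2 in the norm $\|h\|_D=(h^TDh)^{1/2}$. The initial error is less than one, and $\|h\|_1\le\sqrt2\|h\|_D$. After $O(\log\bar\alpha)$ iterations, $w=p\circ(\alpha Jw^k)$ satisfies the inequalities required in (2) with a constant factor to spare.

We run (4) for all grid points in parallel and accept any pair that passes (2). Coordinates of $p$ and $\hat p$ are at least $\exp(-O(\bar\alpha))$, so polynomially many bits suffice. Each accepted $w$ is kept as a rational point with $O(\log(mn/\varepsilon))$ bits per entry, and $p$ is represented by the sum of the vectors $\alpha Jw$. We have proved the following.

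**Theorem 1.** For a rational matrix game with payoffs in [−1,1] and $mn>1$, strategies with duality gap at most ε can be found in $O(\varepsilon^{-2/3}\log(mn))$ rounds. Each round has polynomial work and polylogarithmic depth in the input length and $1/\varepsilon$. By (1), the same bound holds for estimating the value of a normalized program within ε and for finding an ε-optimal solution of $(D)$.

## 4 Locating a Difference with Short Checks

We now turn to the lower bound. Fix a rational $\eta\in(0,1)$. Constants may depend on η, and $T$ is large. Put $K=\lceil\sqrt{\log_2T}\,\rceil$. Let $\mathbb F$ be the field with $q$ elements, where $q$ is a power of two and $K^7\le q<2K^7$.

For $y,y^*\in\mathbb F^{K-1}$, let $\mathrm{first}(y,y^*)$ be the least $i$ with $y_i\ne y_i^*$, or $K$ if there is none. A *check* applies one function to both vectors and answers "equal" or "different". We need a decision tree that finds this index while comparing only $O(\log K)$ bits. Trees of this kind are known [18]. We also need few leaves for each answer, and we obtain this from the weight method for searching with lies [19].

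Choose an integer $B\ge2$, a number $\xi\in(0,1)$ and an integer $B'$, in that order, as specified below. Place density one on $[1,K)$, and repeat the following steps until the total mass is below $K^{-\xi}$.

1. Find the point $x$ that has a fraction $1/B$ of the mass on its left.
2. Check a fresh random binary linear hash, with $B'$ output bits, of the first $\lfloor x\rfloor$ entries.
3. On "different", delete the mass to the right of $x$. On "equal", halve the density to the left of $x$.

The candidate $i$ is $\lfloor x\rfloor$ for the last answer "different", or $K$ if there was none. Call an answer "equal" at a point $x\ge i$ a *miss for $i$*.

Abort if there are more than $\xi\log_2K$ misses for the candidate. Otherwise check exactly that entry $i-1$ is equal (if $i>1$) and that entry $i$ is different (if $i<K$). Output $i$ if these checks pass, and abort otherwise.

The shape of this tree does not depend on $y$, $y^*$ or the hashes.

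*Length of a path.* An answer multiplies the mass by $1/B$ or by $1-1/(2B)$. So the loop has at most $2\log_BK+1$ answers "different" and at most $4B\ln K+1$ answers "equal". In all it has at most $\Lambda=5B\log_2K$ answers. Choose $B$ so that $2\log_BK+2\le\eta\log_2K$ for large $K$.

*Number of leaves.* On a path with output $i$, every answer at a point $x<i$ is "equal". Every answer at a point $x\ge i$ is "different" unless it is a miss. The positions of the misses therefore determine the path. The number of such paths is at most

$$\sum_{k\le\xi\log_2K}\binom{\lfloor\Lambda\rfloor}{k}\le(15B/\xi)^{\xi\log_2K},$$

which is at most $K^\eta$ for small ξ.

*Correctness.* Let $i^*=\mathrm{first}(y,y^*)$. If $i^*=K$, the output is $K$. Otherwise suppose that there are at most $\xi\log_2K$ misses for $i^*$. The candidate is always at least $i^*$. If it were larger, the interval $[i^*,i^*+1)$ would retain mass at least $K^{-\xi}$, contrary to the stopping rule. So the output is $i^*$.

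A check at a point $x\ge i^*$ is a miss with conditional probability $2^{-B'}$. The failure probability is thus at most $2^\Lambda K^{-B'\xi}$, which is at most $K^{-3}$ for $B'\ge(5B+3)/\xi$.

The hashes are described by a seed $s$ of $O(K\log^2K)=o(\log T)$ bits. We record what will be used.

**Lemma 1.** The tree has $T^{o(1)}$ seeds and the following properties.

(a) A path that does not abort has at most $\eta\log_2K$ answers "different", and its checks have $O(\log K)$ output bits in total.

(b) Each output $i$ labels at most $K^\eta$ leaves.

(c) For all $y,y^*$, the output is $\mathrm{first}(y,y^*)$ except for a fraction at most $K^{-3}$ of the seeds.

(d) A path with output $i$ includes an exact check that entry $i-1$ is equal (if $i>1$), and one that entry $i$ is different (if $i<K$).

## 5 A Linear Relaxation of a Computation

Take a register program. By adding instructions on a spare register, we may assume $T=K^\Delta$. This multiplies $T$ by at most $K$, and we keep the same $K$.

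Let $d$ be the least integer with $K^d\ge\lambda+1$. Index the registers by points of $H^d$, where $H\subset\mathbb F$ has $K$ elements, and let unused registers hold zero. Let $h_t:\mathbb F^d\to\mathbb F$ be the polynomial of degree less than $K$ in each variable that interpolates the registers after step $t$. For large $T$,

$$\Delta+1\le K^2,\qquad d\le K^2,\qquad W:=q^d\le(2K\lambda)^8.$$

Suppose that step $t$ writes the NAND of registers $p_2,p_3$ into register $p_1$. With χ the Lagrange polynomial of $p_1$, we have

$$h_t(r)=h_{t-1}(r)+\chi(r)\big[1-h_{t-1}(p_2)h_{t-1}(p_3)-h_{t-1}(p_1)\big].\tag{5}$$

The *time tree* has root $\nu_0=(0,T]$. An internal node ν is split at equally spaced times $t_0<\dots<t_K$ into the children $\nu i=(t_{i-1},t_i]$. The leaves are the intervals $(t-1,t]$. There are fewer than $2T$ nodes.

*Variables.* We use four kinds of finite-valued variables, each with a true value.

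- A point variable $\omega(t,r)$ for each time $t$ and each $r\in\mathbb F^d$. Its true value is $h_t(r)$.
- A line variable for each time $t$ and each axis-parallel line. It ranges over univariate polynomials of degree less than $K$. Its true value is the restriction of $h_t$.
- A tuple variable $\omega(\nu,r)$ for each internal node ν and each $r$. Its true value is $(h_{t_1}(r),\dots,h_{t_{K-1}}(r))$.
- A hash variable for each tuple variable, each seed $s$ and each hash check in the tree of Lemma 1. Its true value is the hash of the true tuple.

Write $\omega^*$ for the true assignment, and $o$ for the point variable that holds the output. Each variable has at most $Q=q^K=T^{o(1)}$ values.

The following *relations* hold for $\omega^*$:

- $\omega(0,r)=0$;
- Equation (5), written for the point variables;
- a line variable evaluates to the point variable at each point of its line;
- entry $i$ of $\omega(\nu,r)$ equals $\omega(t_i,r)$;
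- a hash variable is the hash of its tuple variable.

An assignment to a set of variables is *legal* if it satisfies every relation whose variables all lie in that set.

*Transcripts.* A full seed is a pair $\sigma=(r,s)$. It defines a search down the time tree. At ν, the search runs the tree of Lemma 1 on $\omega(\nu,r)$ and $\omega^*(\nu,r)$, and moves to the child that is output. Each check is read from the corresponding hash or point variable.

A *transcript* $\tau\to\nu$ is a list of leaves of the decision tree, one for each proper ancestor of ν, whose outputs spell the path to ν. It records only the answers "equal" and "different". By Lemma 1(b), at most $T^\eta$ transcripts lead to a given node.

Let $P_\tau^\sigma(\omega)$ be the indicator that $o$ is wrong and that every variable checked in τ is right or wrong as recorded. "Right" and "wrong" always refer to $\omega^*$.

*Frames.* The *pool* of ν consists of:

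- the point and line variables at the times $t_0,\dots,t_K$ of ν, or at its two endpoints if ν is a leaf;
- the tuple variables of ν, if any, and those of its ancestors.

A pool has at most $T^{o(1)}W$ members.

A *frame* consists of a node ν, a node κ that is ν or an ancestor of ν, transcripts $\tau\to\nu$ and $\tau'\to\kappa$, seeds $\sigma,\sigma'$, and a set $S$ of at most six variables from the pool of ν.

For a frame, let $E$ consist of $S$ and the variables recorded as equal in $(\tau,\sigma)$ or $(\tau',\sigma')$. Let $N$ consist of $o$ and the variables recorded as different, with the members of $E$ removed. The sets $E\cup N'$ with $N'\subseteq N$ are called *stored*. In particular, $\emptyset$ and $\{o\}$ are stored.

Lemma 1(a) gives $2^{|N|}\le V:=\lceil2T^{2\eta}\rceil$. There are at most $T^{1+2\eta+o(1)}W^8$ frames. So the number $M$ of stored sets satisfies

$$M\le T^{1+4\eta+o(1)}W^8.\tag{6}$$

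An assignment to a stored set has $O(\Delta\log K+\log Q)=O(\log T)$ bits.

*The relaxation.* Introduce a real coordinate $u(U,\beta)$ for each stored set $U$ and each assignment β to $U$. This is a sparse system of local distributions in the manner of Sherali and Adams [21]. Let $\mathcal A$ be the affine space defined by three requirements:

- $u(\emptyset)=1$;
- $u(U,\beta)=0$ for illegal β;
- any two stored sets have the same marginal on their intersection.

If a function $f$ of ω depends only on the variables of a stored set $U$, put

$$\tilde{\mathbb E}f=\sum_\beta u(U,\beta)f(\beta).$$

On $\mathcal A$, this does not depend on the choice of $U$. It is linear on the functions of any one stored set.

The *tests* are the following linear forms in $u$:

- every coordinate;
- for each frame and each assignment β to $E\cup N$, the form

$$\tilde{\mathbb E}\Big([\omega_E=\beta_E]\prod_{v\in N}[\omega_v\ne\beta_v]\Big)=\sum_{N'\subseteq N}(-1)^{|N'|}\,u(E\cup N',\beta_{E\cup N'}).\tag{7}$$

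Square brackets denote indicators. We represent (7) by its right side, so each test has a coefficient vector of Euclidean norm at most $V$.

The system has polynomial size. It can be written down in polylogarithmic depth without running the program, because (7) is included for every β.

Let $u^*(U,\beta)=[\beta=\omega^*_U]$. Then $u^*\in\mathcal A$, all tests are nonnegative at $u^*$, and $\|u^*\|_2^2=M$.

## 6 Error Bound for the Relaxation

Let $u\in\mathcal A$, and suppose that every test is at least $-\zeta$, where $\zeta\ge0$. We shall bound

$$w=\tilde{\mathbb E}[o\text{ is wrong}].$$

Put $\theta=T^{2\eta}Q^6\zeta$. For seeds $\sigma=(r,s)$ and $\sigma'=(r',s')$, and a function $g$ of at most six variables from the pool of ν, define

$$\langle g\rangle_{\nu,\kappa}=\sum_{\tau\to\nu}\ \sum_{\tau'\to\kappa}\tilde{\mathbb E}\big(P_\tau^\sigma P_{\tau'}^{\sigma'}g\big).$$

The functional $\langle\cdot\rangle_{\nu,\nu_0}$ does not depend on $\sigma'$. The functional $\langle\cdot\rangle_{\nu,\nu}$ is symmetric in the two seeds. We first derive three rules.

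*Positivity.* Let $g$ depend on a set $S$ of at most six pool variables. Suppose that $0\le g\le C$ at every ω that is legal on $S$ and makes one of the products $P_\tau^\sigma P_{\tau'}^{\sigma'}$ equal to one. Then

$$\langle g\rangle_{\nu,\kappa}\ge-C\theta.\tag{8}$$

To see this, expand $g$ over the at most $Q^6$ assignments α to $S$. Illegal assignments contribute zero. For a legal α, the function $P_\tau^\sigma P_{\tau'}^{\sigma'}[\omega_S=\alpha]$ is either identically zero or the indicator in (7), with $\beta=\alpha$ on $S$ and $\beta=\omega^*$ elsewhere. There are at most $T^{2\eta}$ pairs of transcripts, and (8) follows.

*Splitting.* Let $\mathrm{out}_\kappa$ be the result of the decision tree with seed $s$ on $\omega(\kappa,r)$ and $\omega^*(\kappa,r)$. It is a function of a single tuple variable. Define $\mathrm{out}'_\kappa$ in the same way with $\sigma'$. If $g$ depends on at most five pool variables and $\kappa i$ lies on the path to ν, then

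$$\langle g\rangle_{\nu,\kappa i}=\langle g\,[\mathrm{out}'_\kappa=i]\rangle_{\nu,\kappa}.\tag{9}$$

Indeed, a transcript to $\kappa i$ is a transcript to κ followed by a leaf with output $i$. Add $\omega(\kappa,r')$ to $S$. On legal assignments, the answers recorded in that leaf occur exactly when the decision tree reaches that leaf on the tuple variable. After this substitution, all terms with the same shorter transcripts are functions of one stored set. Summing over the leaves gives (9).

The same argument gives

$$\langle1\rangle_{\nu i,\nu_0}=\langle[\mathrm{out}_\nu=i]\rangle_{\nu,\nu_0},\qquad\langle1\rangle_{\nu i,\nu i}=\langle[\mathrm{out}_\nu=\mathrm{out}'_\nu=i]\rangle_{\nu,\nu}.\tag{10}$$

For $0\le g\le1$ on at most five pool variables, applying (8) and (9) along the path to ν gives

$$\langle g\rangle_{\nu,\nu}\le\langle g\rangle_{\nu,\nu_0}+\Delta\theta.\tag{11}$$

This removes the second search from the functional, so its seed can be averaged freely.

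*Detection.* Let $I_t(p,p')$ be the indicator that $\omega(t,p)$ is wrong and $\omega(t,p')$ is right. Let $t$ be one of the times of ν, and let $p$ be a point that does not depend on $r'$. We claim that

$$\operatorname*{avg}_{r'}\,\langle I_t(p,r')\rangle_{\nu,\nu_0}\le\frac{dK}{q}\langle1\rangle_{\nu,\nu_0}+2d\theta.\tag{12}$$

Let $p^k$ take its first $k$ coordinates from $r'$ and the others from $p$. Pointwise,

$$I_t(p,p^k)\le I_t(p,p^{k-1})+I_t(p^{k-1},p^k),$$

and the two sides differ by at most one. Also $I_t(p,p^0)=0$. By (8), at a total cost of $d\theta$ we may replace $I_t(p,r')$ by the $d$ terms $I_t(p^{k-1},p^k)$.

Fix $r'_1,\dots,r'_{k-1}$, and let $f$ be the line variable through $p^{k-1}$ in direction $k$. On legal assignments, the $k$-th term equals

$$[f(p^{k-1})\ne h_t(p^{k-1})]\,[f(p^k)=h_t(p^k)].$$

This is a function of $f$ alone. Its average over $r'_k$ is at most $K/q$ for every $f$, because distinct polynomials of degree less than $K$ agree at fewer than $K$ points. One more use of (8) for each $k$ proves (12).

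*Comparing the two searches.* From now on, averages are over independent uniform seeds. Put

$$\phi_1(\nu)=\operatorname{avg}\langle1\rangle_{\nu,\nu_0},\qquad\phi_2(\nu)=\operatorname{avg}\langle1\rangle_{\nu,\nu}.$$

Both equal $w$ at the root. By (8) and (10), we have $\phi_1(\nu)\ge-\theta$ and $\sum_i\phi_1(\nu i)\le\phi_1(\nu)+\theta$. Each level of the time tree therefore has total at most $w+T\theta$, and

$$\sum_\nu\phi_1(\nu)\le(\Delta+1)(w+T\theta).\tag{13}$$

Let ν be an internal node. Let $F$ indicate that $\mathrm{out}_\nu\ne\mathrm{first}(\omega(\nu,r),\omega^*(\nu,r))$. Let $X_i$ indicate that entry $i$ of $\omega(\nu,r)$ is wrong. Define $F'$ and $X_i'$ with the second seed.

If neither search fails and the two tuples are wrong in the same positions, the searches choose the same child. Thus

$$1-\sum_i[\mathrm{out}_\nu=\mathrm{out}'_\nu=i]\ \le\ F+F'+\sum_{i<K}\big(X_i(1-X_i')+X_i'(1-X_i)\big).$$

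Both sides depend on two tuple variables, and they differ by at most $2K$. On legal assignments that include the two corresponding point variables, $X_i(1-X_i')=I_{t_i}(r,r')$. By (8), (10) and symmetry,

$$\phi_2(\nu)-\sum_i\phi_2(\nu i)\le2\operatorname{avg}\langle F'\rangle_{\nu,\nu}+2\sum_{i<K}\operatorname{avg}\langle I_{t_i}(r,r')\rangle_{\nu,\nu}+2K\theta.$$

Apply (11) to each average on the right. For every value of the tuple variable, the average of $F'$ over $s'$ is at most $K^{-3}$, by Lemma 1(c). So (8) gives

$$\operatorname{avg}\langle F'\rangle_{\nu,\nu_0}\le K^{-3}\phi_1(\nu)+\theta.$$

The other terms are bounded by (12). Since $dK^2/q\le K^{-3}$ and $\phi_1(\nu)\ge-\theta$, we obtain

$$\phi_2(\nu)-\sum_i\phi_2(\nu i)\le4K^{-3}\phi_1(\nu)+O(K^3\theta).\tag{14}$$

Now let $\nu=(t-1,t]$ be a leaf, and suppose that both searches reach it. Put $p=r$ if $t<T$, and let $p$ be the output register if $t=T$. Then $\omega(t,p)$ is wrong, by Lemma 1(d) or by the definition of $P_\tau^\sigma$. Also $\omega(t-1,r')$ is right, by Lemma 1(d) or, when $t=1$, by legality.

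By (5), a legal assignment is then wrong at time $t-1$ at one of $p,p_1,p_2,p_3$. So on this event,

$$1\le I_{t-1}(p,r')+\sum_{k=1}^3I_{t-1}(p_k,r')\le4.$$

At most six variables are involved. Rules (8), (11) and (12) give

$$\phi_2(\nu)\le4K^{-3}\phi_1(\nu)+O(K^3\theta).\tag{15}$$

Add (14) over the internal nodes and (15) over the leaves. The left sides telescope to $w$. If $w\ge0$, then (13) and $\Delta+1\le K^2$ yield

$$w\le\frac4K\,(w+T\theta)+O(K^3T\theta).$$

Hence, for large $T$, we have $w\le Y\zeta$ with

$$Y=\lceil K^4Q^6T^{1+2\eta}\rceil=T^{1+2\eta+o(1)}.\tag{16}$$

If $b=1$, then $u(\{o\},1)=1-w$. If $b=0$, then $u(\{o\},1)\ge-\zeta$, because this coordinate is a test. Both cases are covered by the following statement.

**Lemma 2.** If $u\in\mathcal A$ and every test is at least $-\zeta$, where $\zeta\ge0$, then $u(\{o\},1)\ge b-Y\zeta$.

## 7 Lower Bound

Add coordinates that are fixed to zero on $\mathcal A$, until their number $m$ is a power of two. Count these as tests too. Let $v_2,\dots,v_n$ be the test vectors, and put $v_1=0$. Then $n>m$.

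Let $g$ be the unit vector of the coordinate $(\{o\},1)$, and put

$$f_j=\frac g{2Y}-v_j,\qquad\|f_j\|_2\le2V.$$

For $u\in\mathcal A$, write $\zeta(u)=\max_j(-v_j^Tu)\ge0$. Lemma 2 gives

$$\max_jf_j^Tu=\frac{g^Tu}{2Y}+\zeta(u)\ \ge\ \frac b{2Y}+\frac{\zeta(u)}2,\tag{17}$$

with equality at $u^*$.

It remains to remove the equations and to pass to the ℓ₁-norm. Let Π be the orthogonal projector onto the direction space of $\mathcal A$, and let $u^0$ be the point of $\mathcal A$ of least norm. Put $R=\lceil\sqrt M\rceil$.

We use a Hadamard matrix with signed rows, as in [1]. Let $\mathcal H$ be the $m\times m$ Sylvester matrix with its rows multiplied by signs chosen so that

$$\|\mathcal H^T\Pi f_j\|_\infty\le2VT^\eta\quad\text{for all }j.\tag{18}$$

Such signs can be found deterministically. For $2k$-wise independent signs, each entry in (18) has $2k$-th moment at most $(2k)^k(2V)^{2k}$. So (18) fails with probability at most $mn(2k)^kT^{-2k\eta}$, which is less than one for a large constant $k$. Polynomials of degree less than $2k$ over the field with $m$ elements give a sample space of size $m^{2k}$, and we try all its points in parallel.

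With $\Gamma=2VR\lceil T^\eta\rceil$, define

$$a_j=\frac R\Gamma\,\mathcal H^T\Pi f_j,\qquad c_j=-\frac{f_j^Tu^0}\Gamma.\tag{19}$$

All entries are bounded by one. The map $z\mapsto u=u^0+R\Pi\mathcal Hz$ is onto $\mathcal A$, and $a_j^Tz-c_j=f_j^Tu/\Gamma$. By (17), the optimal value of $(D)$, and hence of $(P)$, is

$$v^*=-b\gamma,\qquad\gamma=\frac1{2Y\Gamma}.$$

The point $z^*=\mathcal H^Tu^*/(Rm)$ is mapped to $u^*$, and $\|z^*\|_1\le\sqrt m\,\|z^*\|_2\le1$. So the program is normalized.

The interior-point assumption also holds. Suppose that $A^Tz\le0$, and put $h=\Pi\mathcal Hz$. Then $f_j^Th\le0$ for all $j$, so (17) forces $\zeta(u^*+th)=0$ for all $t\ge0$. The coordinates of these points are therefore nonnegative, and they sum to $M$. Hence $h=0$ and $A^Tz=0$. Stiemke's theorem of the alternative now gives $x>0$ with $Ax=0$.

Finally, (6) and (16) give

$$1/\gamma\le T^{3/2+7\eta+o(1)}W^4\le\lambda^{32}\,T^{3/2+7\eta+o(1)}.$$

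Replacing η by η/8, we reach the main result.

**Theorem 2.** Fix η > 0. There is a deterministic reduction, of polylogarithmic depth and polynomial work, with the following property. Given a register program with $T$ instructions, $\lambda\le T$ registers and output $b$, where $T$ is sufficiently large, it produces a number γ > 0 and a normalized program $(P)$ satisfying the interior-point assumption, such that

$$v^*=-b\gamma\qquad\text{and}\qquad1/\gamma\le\lambda^{32}\,T^{3/2+\eta}.$$

For this program, the game (1) has value $-b\gamma/2$. Choose $\varepsilon=\mu$ to be a power of two between $\gamma/(16(1+\log n))$ and $\gamma/(8(1+\log n))$. The value of $(D_\mu)$ then lies in $[b\gamma,\,b\gamma+\gamma/8]$. An estimate within ε of any of the three values determines $b$.

Suppose that such an estimate can be computed with polynomial work in depth $\varepsilon^{-\rho}N^{o(1)}$, where $N$ is the input length and $0\le\rho<2/3$. Then programs with $\lambda\le T^\delta$ can be evaluated with polynomial work in depth

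$$T^{\rho(3/2+\eta+32\delta)+o(1)}.$$

For small η and δ, the exponent is less than $1-\delta$. This contradicts (S) and proves the following.

**Theorem 3.** Assume Hypothesis (S), and let $0\le\rho<2/3$. None of the following problems has circuits of size polynomial in the input length $N$ and $1/\varepsilon$ and of depth $\varepsilon^{-\rho}N^{o(1)}$:

(i) estimating within ε the value of a normalized program $(P)$ that satisfies the interior-point assumption;

(ii) estimating within ε the value of $(D_\mu)$, with μ = ε, for such a program;

(iii) estimating within ε the value of a matrix game with payoffs in [−1,1].

For (i) and (iii), Theorem 1 attains the exponent 2/3.

Two observations extend the lower bound.

**Observation 1.** Omit $\mathcal H$, and take $a_j=\Pi f_j/(2V)$ and $c_j=-f_j^Tu^0/(2VR)$. The columns and the dual optimum $z^*=u^*/R$ now have Euclidean norm at most one, and the gap is $\gamma'=1/(4YVR)\ge\gamma$. So (i) and (ii) also hold under this Euclidean normalization. It is the setting in which the accelerated Newton method of [4] has exponent 2/3.

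**Observation 2.** With the data of Observation 1, consider the vectors $(a_j,-c_j-\gamma'/2)$ together with $(0,-1)$. They have norm at most two. If $b=0$, then $(z^*,1)$ has inner product at most $-\gamma'/2$ with each of them. If $b=1$, no vector has a negative inner product with all of them. Under (S), the same lower bound therefore applies to distinguishing linear separability with margin ε from inseparability.

## 8 A Simple Example

Consider a bit that starts at one and is replaced $T$ times by the AND of itself with itself. The usual relaxation of an AND gate gives $u_t\ge2u_{t-1}-1$. If each inequality may be violated by ζ, then $u_T$ may be as small as $1-(2^T-1)\zeta$. This relaxation needs an exponentially small tolerance.

If the bit is simply copied, the inequalities are $u_t\ge u_{t-1}$, and they give $u_T\ge1-T\zeta$. The error is amplified by $T$, and the true solution has norm about $\sqrt T$. Their product explains the tolerance $T^{-3/2}$. Lemma 2 and (6) say that every computation with small memory has a relaxation almost as good as this copying chain.

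For instance, $t$ successive squarings modulo a $k$-bit integer form a register program with $\lambda=O(k)$ and $T=O(tk^2)$. Suppose that matrix games could be solved with polynomial work in depth $\varepsilon^{-0.6}N^{o(1)}$. By Theorem 2, the result of the $t$ squarings could then be computed with polynomial work in depth $t^{0.91}k^{O(1)}$. The time-lock puzzle of [20] rests on the belief that no such shortcut exists.

## 9 Concluding Remarks

For normalized programs and bounded matrix games, Newton-type steps on entropic subproblems lower the exponent of $1/\varepsilon$ in the parallel time from the first-order value 1 to 2/3. Under Hypothesis (S), no algorithm with polynomial work and a subpolynomial depth factor in the input length lowers it further. Unlike oracle lower bounds such as [15], this conclusion permits arbitrary factorizations, preconditioners and reformulations of the data. Theorems 1 and 2 are unconditional, and (S) is used only to pass from the reduction to the lower bounds.

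The hard programs have dimension polynomial in $T$, with a degree that grows as η decreases. They do not settle the joint dependence on dimension and tolerance, which is the relevant comparison with interior-point methods when the dimension is small.
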